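# Vector smoothing can destroy the one-to-one correspondence between controls and shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method of mappings as formulated by Haubner, Siebenborn and Ulbrich, a scalar boundary control is smoothed by a Laplace–Beltrami equation and extended by linear elasticity. They left open whether distinct small controls give distinct shapes. For smooth obstacles in two and three dimensions we show that this is true if the control is smoothed as a scalar. It is false in general if the control is first multiplied by the normal. In three dimensions, in every hold-all domain, the reference obstacles for which injectivity fails in every neighborhood of the zero control are $C^{1,1/2}$-dense among smooth obstacles. The exponent cannot be raised: for $\beta>1/2$, local injectivity holds for all smooth obstacles that are $C^{1,\beta}$-close to the ball of their benchmark. In two dimensions we construct a strictly convex counterexample in a narrow hold-all domain.

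## 1. Introduction

Shape optimization problems in fluid dynamics and elsewhere are often solved by the method of mappings [7], which fixes a reference domain $\Omega$ and optimizes over its deformations. Many deformations describe the same shape, since points may slide along the design boundary $\Gamma$. Haubner, Siebenborn and Ulbrich [6] generate the deformation from one scalar control $c$ on $\Gamma$ and consider

$$
\min_{c\in L^2(\Gamma)}\ j(\mathrm{id}+Sc)+\frac\alpha2\|c\|_{L^2}^2\quad\text{s.t.}\quad \|c\|_{L^2}\le\eta_2,\quad \det D(\mathrm{id}+Sc)\ge\eta_1, \tag{1.1}
$$

with the volume and barycenter of the obstacle fixed. Their assumption A2 requires distinct admissible controls to give distinct shapes.

Three operators $S$ are proposed in [6]. Strategy S1 moves the boundary only in the normal direction, and A2 is proved for it when $\eta_2$ is small. The other two allow tangential motion and perform better numerically. Strategy S2 smooths $c$ and applies the result as a normal traction to an elastic medium. Strategy S3 smooths the vector field $cn$ and applies that as the traction. For both, A2 is left open [6, Sec. 3.3]. Strategy S3 is also the basis of the nonlinear extension in [8], which has the same linearization at $c=0$. We are not aware of an earlier proof or counterexample.

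We prove the following results for smooth obstacles.

- S2 always satisfies A2 for small $\eta_2$ (Theorem 2.1).
- In three dimensions, every reference obstacle has arbitrarily $C^{1,1/2}$-small smooth perturbations for which S3 violates A2 for **every** $\eta_2>0$ (Theorem 3.5). The hold-all domain is not changed.
- The exponent $1/2$ is optimal. For $\beta>1/2$, S3 satisfies A2 with small $\eta_2$ for every sufficiently $C^{1,\beta}$-small smooth perturbation of the three-dimensional benchmark of [6] (Theorem 3.1).
- In two dimensions, S3 violates A2 for some obstacles arbitrarily $C^2$-close to a disc, each in a suitable narrow hold-all domain (Theorem 3.6). It satisfies A2 with small $\eta_2$ in the planar benchmark of [6] (Remark 3.2).

In the counterexamples, the two controls with the same shape preserve volume and barycenter, and they can be taken small in any given Sobolev norm.

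The three-dimensional construction borrows from the theory of rough walls. Fine roughness can turn an impermeability condition into a no-slip condition [3], and riblets do so in one direction only [2]. Roughness of frequency $k$ and amplitude $k^{-3/2}$ is known to be critical in other problems, where it produces additional boundary terms [1, 4]. Here, riblets of varying height produce an arbitrarily strong *drift* along the riblets. Unlike friction, this term has no sign, and we use it to create a kernel in the linearized control-to-shape map. A separate argument turns the kernel into actual non-injectivity.

Section 2 gives criteria for the validity and the failure of A2. Section 3 applies them to the examples, and Section 4 concludes.

## 2. Control-to-Shape Map on Function Space

Let $d\in\{2,3\}$. Smooth means $C^\infty$. A *configuration* $(U,\Gamma)$ consists of a bounded Lipschitz domain $U\subset\mathbb R^d$ and a smooth, closed, connected hypersurface $\Gamma$ bounding a compact obstacle $K\subset U$. We set $\Omega=U\setminus K$, denote its outer normal by $n$, and put
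$$\Gamma_h=\{x+h(x)n(x):x\in\Gamma\}.$$
We write $\|\cdot\|_s$ for the norm of $H^s(\Gamma)$ and $\langle\cdot,\cdot\rangle$ for the $L^2(\Gamma)$ pairing.

Let $\sigma(u)=Du+Du^\top$. For a vector field $w$ on $\Gamma$, let $Ew$ solve $\operatorname{div}\sigma(u)=0$ in $\Omega$, with $u=w$ on $\Gamma$ and $u=0$ on $\partial U$. Define
$$Aw=\sigma(Ew)n,\qquad L=1-\Delta_\Gamma,\qquad Q=LA,$$
where $L$ acts on Cartesian components. The strategies S2 and S3 are
$$S_2c=EA^{-1}\big((L^{-1}c)\,n\big),\qquad S_3c=EQ^{-1}(cn).$$
We study the following property.

**A2.** There is $\eta_2>0$ such that $c\mapsto\Sigma(c):=(\mathrm{id}+Sc)(\Gamma)$ is injective on $\{\|c\|_0\le\eta_2\}$.

In the setting of [6, Sec. 2], $S$ maps continuously into $C^1(\overline\Omega)^d$. For small controls the determinant constraint is then inactive, and $\Sigma(c)$ and the deformed domain determine each other. Our A2 therefore says that the assumption of [6] holds for some $\eta_2>0$.

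We use standard facts on elliptic operators and their smooth dependence on the domain [10, 11]. In particular, $A$ is a positive, invertible, self-adjoint pseudodifferential operator of order one, whose principal symbol is that of the half-space. In $\{x_3<0\}$, the decaying solution with trace $ve^{i\xi\cdot x'}$ is
$$\Big(v-\frac{x_3(\zeta\cdot v)}{3|\xi|}\zeta\Big)e^{\zeta\cdot x},\qquad \zeta=(i\xi,|\xi|).$$
This gives the positive definite symbol
$$
A_0(\xi)v=\Big(|\xi|v'+\frac{\xi\cdot v'}{3|\xi|}\xi+\frac{2i}3v_3\xi,\ \ \frac43|\xi|v_3-\frac{2i}3\xi\cdot v'\Big), \tag{2.1}
$$
and the same formula applies for $d=2$. On a flat part of $\Gamma$, the operator $A$ differs from the multiplier $A_0$ by a smoothing operator.

The bilinear form $B(w,v)=\langle Aw,Lv\rangle$ on $H^{3/2}(\Gamma)^d$ therefore satisfies Gårding's inequality
$$
B(w,w)\ge C^{-1}\|w\|_{3/2}^2-C\|w\|_0^2. \tag{2.2}
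$$
Let $\mathcal V\subset H^{3/2}(\Gamma)^d$ be the subspace of tangential fields.

### 2.1. On the linearization

The linearization of $\Sigma$ at zero is $Tc=n\cdot Sc|_\Gamma$. For both strategies, $T$ is elliptic of order $-3$ with positive principal symbol, so it has index zero.

For S3, we have $Tc=0$ exactly when $w=Q^{-1}(cn)$ is tangential. Hence $\ker T$ corresponds to $\{w\in\mathcal V:B(w,\cdot)=0\text{ on }\mathcal V\}$. Likewise, $\ker T^*$ corresponds to the null space in the second argument.

**Theorem 2.1.** *S2 satisfies A2 in every configuration. S3 satisfies A2 whenever $B$ is nondegenerate on $\mathcal V$.*

*Proof.* For S2, $T$ is the product of $b\mapsto n\cdot A^{-1}(bn)$ and $L^{-1}$. The first factor is the projected Poincaré–Steklov operator of [9], and it is positive because $A$ is. So $T$ is injective in both cases, and ellipticity gives
$$\|Sc\|_0\le C\|c\|_{-3}\le C\|Tc\|_0 .$$

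Let $\Sigma(c_1)=\Sigma(c_2)$ with $\|c_i\|_0\le\eta_2$. The fields $w_i=Sc_i|_\Gamma$ are $O(\eta_2)$ in $H^3\subset C^1$. For $x\in\Gamma$, choose $y\in\Gamma$ with $x+w_2(x)=y+w_1(y)$. Then $|y-x|\le C\eta_2$ and
$$(w_2-w_1)(x)=y-x+O(\eta_2|y-x|).$$
Since $|n(x)\cdot(y-x)|\le C|y-x|^2$, we obtain $|n\cdot(w_2-w_1)|\le C\eta_2|w_2-w_1|$ on $\Gamma$. Thus $\|T(c_2-c_1)\|_0\le C\eta_2\|T(c_2-c_1)\|_0$, and $c_1=c_2$ for small $\eta_2$. ∎

**Remark 2.2.** Dilating a configuration by $\rho$ replaces $B$ by a multiple of $\langle Aw,(\rho^2-\Delta_\Gamma)v\rangle$, which is coercive for large $\rho$. By the analytic Fredholm theorem in the variable $\rho^2$, S3 satisfies A2 for all but finitely many dilations. We therefore look for counterexamples along paths of surfaces.

### 2.2. On perturbations of the reference boundary

Fix a collar $\{x-zn(x):0\le z<z_0\}$ of $\Gamma$. Let $V$ be a smooth field supported in $\{z\le z_0/2\}$, with $V=hn$ on $\Gamma$ and
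$$\|V\|_{C^1}\le\varepsilon,\qquad \int_0^{z_0}\sup_{x\in\Gamma}|D^2V(x-zn)|^2\,dz\le\Lambda^2 .$$
We pull back the objects of $(U,\Gamma_h)$ by $\mathrm{id}+V$, keeping Cartesian components. Let $B_h$ be the pulled-back form. Let $\hat A$ be the pulled-back operator $A$, multiplied by the surface Jacobian $\jmath$.

**Lemma 2.3.** *For $\Lambda\le\Lambda_0$ and small $\varepsilon$, with $C$ depending only on $\Lambda_0$ and the configuration,*
$$
\begin{aligned}
\|(\hat A-A)w\|_{-1/2}&\le C\varepsilon\|w\|_{1/2},\\
\|(\hat A-A)w\|_{1/2}&\le C\varepsilon\|w\|_{3/2}+C\Lambda\|w\|_{1/2}^{1/2}\|w\|_{3/2}^{1/2}.
\end{aligned}\tag{2.3}
$$
*If also the metric of $\Gamma_h$ tends to that of $\Gamma$ in $C^\gamma$ for some $\gamma>1/2$, then*
$$
B_h(w,v)=\langle\hat Aw,Lv\rangle+o(1)\|w\|_{3/2}\|v\|_{3/2}. \tag{2.4}
$$

*Proof.* The pulled-back stress is $\sigma(u)+M[Du]$, where the tensor $M$ is a smooth function of $DV$ that vanishes at zero. Write the pulled-back extension of $w$ as $u+r$, with $u=Ew$ and $r\in H_0^1(\Omega)^d$. Then
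$$
\operatorname{div}\sigma(r)=-\operatorname{div}M[Du+Dr],\qquad (\hat A-A)w=\big(\sigma(r)+M[Du+Dr]\big)n. \tag{2.5}
$$
Let $|\cdot|_1$ be the $H^1(\Omega)$ norm, and let $|\cdot|_2$ be its sum with the $H^2$ norm on the collar. The energy estimate $|r|_1\le C\|M[Du]\|_{L^2}\le C\varepsilon|u|_1$ proves the first inequality.

The trace inequality on the surfaces $z=\text{const}$ gives, for any field $y$,
$$|M[Dy]|_1\le C\varepsilon|y|_2+C\Lambda|y|_1^{1/2}|y|_2^{1/2}.$$
Apply the $H^2$ estimate to (2.5) and absorb terms by Young's inequality. This yields
$$|r|_2\le C|M[Du]|_1+C\Lambda^2\varepsilon|u|_1 .$$
Taking traces in (2.5) proves the second inequality.

Finally, $B_h(w,v)=\langle\jmath^{-1}\hat Aw,\hat Lv\rangle$, where $\hat L$ is a divergence-form operator whose coefficients are smooth functions of the metric. Functions in $C^\gamma$ with $\gamma>1/2$ are multipliers on $H^{1/2}$, which gives (2.4). ∎

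### 2.3. From a kernel to two controls with the same shape

From now on $S=S_3$. A kernel of $T$ alone does not disprove A2, as the map $x\mapsto x^3$ illustrates. We show that a sign change along a path of surfaces is enough.

Fix smooth vector fields $f,g$ on $\mathbb R^d$ and set
$$B^\sharp(w,v)=B(w,v)+\langle g,w\rangle\langle f,v\rangle .$$
If $B^\sharp$ is nondegenerate on $\mathcal V$, define $W,\Psi\in\mathcal V$ and $\mu\in\mathbb R$ by
$$
B^\sharp(W,\cdot)=\langle f,\cdot\rangle,\qquad B^\sharp(\cdot,\Psi)=\langle g,\cdot\rangle,\qquad \mu=1-\langle g,W\rangle=1-\langle f,\Psi\rangle. \tag{2.6}
$$
These objects are smooth and depend smoothly on $\Gamma$. There are scalar functions $c_0,\psi$ with
$$
QW=c_0n+\mu f,\qquad Q^*\Psi=\psi n+\mu g. \tag{2.7}
$$
A null vector $w$ of $B$ satisfies $w=\langle g,w\rangle W$. Thus $T$ is invertible if $\mu\ne0$. If $\mu=0$, then $\ker T=\mathbb Rc_0$ and $\ker T^*=\mathbb R\psi$, and both are one-dimensional.

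We call a smooth compact path of surfaces in $U$ a *crossing* if, for some $f$ and $g$:

- $B^\sharp$ is nondegenerate and $|W||\Psi|\not\equiv0$ on every surface of the path;
- $\mu$ has opposite signs at the two ends.

We use the same word for a path of bilinear forms with these properties.

The relevant second-order information is contained in the function
$$F=n\cdot(Q^*)^{-1}Y,\qquad Y_i=\operatorname{div}_\Gamma(\psi n_iW).$$
For smooth $e$, integration by parts gives
$$
\langle e,F\rangle=-\int_\Gamma\psi\;n\cdot\partial_W(Se)\,ds. \tag{2.8}
$$

Let a dot denote the derivative at $\epsilon=0$ of a quantity pulled back from $\Gamma_{\epsilon h}$. Write $O_r$ for a term that is linear in $h$ and has $H^s$ norm at most $C_s\|h\|_{s+r}$ for all large $s$.

**Lemma 2.4.** *If $B^\sharp$ is nondegenerate, then*
$$T^*\dot\psi=\partial_\Psi h+O_0,\qquad \dot F=\partial_W\partial_\Psi h+O_1 .$$

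*Proof.* We have $\dot n=-\nabla_\Gamma h$, and $\dot Lv=O_2$ for each fixed smooth $v$. Extend $hn$ to a field $V$ with $\|V\|_{H^{s+3/2}}\le C\|h\|_{s+1}$ and differentiate (2.5). Elliptic regularity gives $\dot Av=O_1$. Hence the derivatives of $Q$ and $Q^*$, applied to a fixed smooth field, are $O_3$. Also, $|\dot\mu|$, $\|\dot c_0\|_0$ and $\|\dot\psi\|_0$ are bounded by some fixed Sobolev norm of $h$.

Differentiating (2.7) now gives $\dot\Psi=(Q^*)^{-1}(\dot\psi n)+O_0$. Differentiating $n\cdot\Psi=0$ gives $n\cdot\dot\Psi=\partial_\Psi h$. This proves the first identity, and ellipticity of $T^*$ yields $\dot\psi=O_4$. The same argument gives $\dot c_0=O_4$ and $\dot W=O_1$.

It follows that $\dot Y=(\partial_W\dot\psi)n+O_4$, so $\dot F=T^*\partial_W\dot\psi+O_1$. The scalar commutator $[T^*,\partial_W]$ has order $-3$. Therefore $\dot F=\partial_WT^*\dot\psi+O_1$, which is the second identity. ∎

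**Lemma 2.5.** *Every $C^\infty$ neighborhood of a crossing contains a surface $\Gamma$ with the following property.*

**(N)** *For all $m\ge0$ and $\eta>0$, there are two distinct controls of $H^m$ norm less than $\eta$ which S3 maps to the same shape. This shape encloses the same volume as $\Gamma$, with the same barycenter.*

*Proof. Step 1: choice of the surface.* Let $\mathcal P$ be the affine functions restricted to the surface, and let $F_1$ be the component of $\psi$ orthogonal to $\mathcal P$. By Lemma 2.4, $T^*\dot F_1=\partial_\Psi h+O_0$. This is not a compact map $H^{s+1}\to H^s$, so $h\mapsto\dot F_1$ has infinite rank.

By compactness of the path, we can embed it in a finite-dimensional family of surfaces, parametrized by an interval times a small ball, on which the differential of the pulled-back function $F_1$ has rank at least two everywhere. The closed set of parameters where $F_1\equiv0$ is then locally contained in submanifolds of codimension two. Its complement is path connected. Joining a point where $\mu<0$ to a point where $\mu>0$ gives a nearby crossing on which $F_1\not\equiv0$.

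On and near this crossing, $T^*$ is injective on $\mathcal P$. The component $F_2$ of $F$ orthogonal to $T^*\mathcal P$ therefore depends smoothly on the surface. For affine $p$, the derivative of $T^*p$ is $O_1$, so
$$\dot F_2=\partial_W\partial_\Psi h+O_1 .$$
Since $|W||\Psi|\not\equiv0$, this is not a compact map $H^{s+2}\to H^s$. Repeating the argument gives a crossing on which both $F_1$ and $F_2$ are nonzero. Choose $\Gamma$ on it with $\mu=0$.

*Step 2: a curve of feasible controls.* For affine $p$, the integral of $p$ over the region enclosed by $\Sigma(c)$ has derivative $e\mapsto-\langle T^*p,e\rangle$ at $c=0$. The implicit function theorem gives a smooth curve $c(s)\in sF_2+T^*\mathcal P$ that preserves volume and barycenter, with $c(0)=0$ and $c'(0)=F_2$.

*Step 3: bifurcation.* Let $\rho_s$ be the signed distance to the smooth surface $\Sigma(c(s))$, oriented by $\nabla\rho_0=n$. The map
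$$\mathcal F(s,v)=\rho_s\circ\big(\mathrm{id}+S(c(s)+v)\big)\big|_\Gamma$$
is smooth near zero from $\mathbb R\times H^m$ to $H^{m+3}$. It satisfies $\mathcal F(s,0)=0$ and $\mathcal F_v(s,0)v=n_s\cdot Sv$, where $n_s$ is the pulled-back normal of $\Sigma(c(s))$.

Thus $\mathcal F_v(0,0)=T$ has kernel $\mathbb Rc_0$ and range $\psi^\perp$. On $\Gamma$ we have $Sc_0=W$ and $\partial_sn_s|_{s=0}=-(D_\Gamma SF_2)^\top n$. By (2.8),
$$\langle\psi,\mathcal F_{sv}(0,0)c_0\rangle=\langle F_2,F\rangle=\|F_2\|_0^2\ne0 .$$
These are the hypotheses of the Crandall–Rabinowitz theorem [5, Thm. 1.7]. It provides zeros $(s,v)\to(0,0)$ of $\mathcal F$ with $v\ne0$. For these, $\Sigma(c(s)+v)\subset\Sigma(c(s))$. Both are closed connected hypersurfaces, so they coincide. ∎

**Remark 2.6.** On the surface just constructed, extend $\psi$ smoothly and consider the objective $\Omega'\mapsto\int_{\Omega'}\psi\,dx$. Since $T^*\psi=0$, the control $c=0$ is stationary for (1.1) for every $\alpha$. Since $\psi|_\Gamma$ is not affine, the reference shape is not stationary for the shape problem with fixed volume and barycenter. So S3 can create spurious stationary points.

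## 3. Examples

### 3.1. The ball in a flow tunnel

The three-dimensional benchmark of [6] is a ball of radius $1/2$ at the center of a cylinder of radius $3$ and length $20$.

**Theorem 3.1.** *Let $d=3$, let $\Gamma$ be a sphere of radius $1/2$, and let $U$ contain the concentric open ball of radius $3$. For every $\beta\in(1/2,1]$ there is $\varepsilon>0$ such that S3 satisfies A2 in $(U,\Gamma_h)$ for all smooth $h$ with $\|h\|_{C^{1,\beta}}<\varepsilon$.*

*Proof.* It suffices to show that $B$ is coercive on $H^{3/2}(\Gamma)^3$. To see this, assume $\beta<1$ without loss of generality, and let $V$ be a cutoff of the harmonic extension of $hn$. Schauder estimates give $\|V\|_{C^1}\le C\varepsilon$ and $|D^2V|\le C\varepsilon z^{\beta-1}$. Since $\beta>1/2$, we have $\Lambda\le C\varepsilon$. By Lemma 2.3, $B_h$ remains coercive, and Theorem 2.1 applies.

Dilate by $2$. Then $\Gamma$ is the unit sphere, $U\supset\{r<6\}$, and $B(w,w)$ is a positive multiple of $\langle Aw,\mathcal Lw\rangle$ with $\mathcal L=\frac14-\Delta_\Gamma$. Write $w=\sum_jw_j$, where the components of $w_j$ are spherical harmonics of degree $j$. Then $\mathcal Lw_j=\ell_jw_j$ with $\ell_j=(j+\frac12)^2$.

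*The exterior problem.* Let $E_\infty$ and $A_\infty$ be the operators for $U=\mathbb R^3$. For data $v$ of degree $j$, direct substitution shows that
$$
E_\infty v=H+\frac{r^2-1}{6j+10}\nabla\operatorname{div}H,\qquad H=r^{-j-1}v. \tag{3.1}
$$
Let $Y_l$ range over the scalar spherical harmonics of degree $l$. The data of degree $j$ split orthogonally into the traces of
$$\nabla(r^{-j}Y_{j-1}),\qquad x\times\nabla Y_j,\qquad \nabla(r^{j+1}Y_{j+1}).$$
For the first two types, $\operatorname{div}H=0$. For the third, $\operatorname{div}H=-(2j+1)(j+1)r^{-j-2}Y_{j+1}$, and
$$\|\nabla\operatorname{div}H\|_0=(2j+1)\sqrt{(j+1)(j+2)}\,\|v\|_0 .$$
Computing the traction of (3.1) shows that $A_\infty$ acts on the three types by the factors
$$2j+2,\qquad j+2,\qquad \frac{2j^2+6j+6}{3j+5}.$$
Each is at least $1+j/2$.

*The effect of the wall.* Let $P=A-A_\infty$. Energy minimization gives $P\ge0$. For smooth $v$, put $y(\omega)=(E_\infty v)(6\omega)$. Let $u$ be the decaying field that vanishes on $r=1$, equals $y$ on $r=6$, and is componentwise harmonic elsewhere.

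Replacing $u$ by $E_\infty v$ on $r>6$ gives a field $\tilde u$ of no larger elastic energy. The field $E_\infty v-\tilde u$ is admissible in $U$, and $\tilde u$ is energy-orthogonal to $E_\infty v$. Hence
$$\langle Pv,v\rangle\le2\int|Du|^2=2\sum_i\frac{6(2i+1)}{1-6^{-2i-1}}\|y_i\|_0^2\le\frac{72}5\sum_i(2i+1)\|y_i\|_0^2 .$$
By (3.1), $v_j$ contributes $6^{-j-1}v_j$ to $y_j$, and a term of norm at most $6^{-j-2}(2j+1)\|v_j\|_0$ to $y_{j+2}$. Therefore
$$\langle Pv,v\rangle\le\frac45\sum_j36^{-j}\Big[2j+1+\frac{(2j+5)(2j+1)^2}{36}\Big]\|v_j\|_0^2\le\sum_j8^{-j}\|v_j\|_0^2 .$$
For the last step, the bracket is $41/36$ at $j=0$ and $19/4$ at $j=1$. After that it grows by a factor less than $4$ at each step.

Polarization and $P\ge0$ give $\langle Pw,\mathcal Lw\rangle\ge-\frac14\langle P(\mathcal L-1)w,(\mathcal L-1)w\rangle$. Thus
$$\langle Aw,\mathcal Lw\rangle\ge\sum_j\Big[\ell_j\Big(1+\frac j2\Big)-\frac{(\ell_j-1)^2}{4\cdot8^j}\Big]\|w_j\|_0^2 .$$
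The bracket equals $7/64$ for $j=0$. For $j\ge1$ it is at least $\ell_j(\frac34+\frac j2)$, since $\ell_j\le8^j$. This proves coercivity. ∎

**Remark 3.2.** S3 also satisfies A2 for a circle of radius $1/2$ when $U$ contains the concentric disc of radius $3$. This covers the planar benchmark of [6].

Dilate as above and use complex notation, with $w_j$ the Fourier mode $e^{ij\vartheta}$. The bounded exterior solutions are spanned by the constants and, for $j\ge1$ and $a\in\mathbb C$, by
$$a\bar z^{-j},\qquad az^{-j}+\tfrac j3\bar a(|z|^2-1)\bar z^{-j-2}.$$
On their traces $A_\infty$ acts by $0$, $2j$ and $2j/3$, respectively. For $v$ of mean zero, the same comparison gives
$$\langle Pv,v\rangle\le\tfrac{144}{35}\sum_i|i|\,\|y_i\|_0^2\le12\sum_j|j|^336^{-|j|}\|v_j\|_0^2 .$$
Now use $\langle Pw,\mathcal Lw\rangle\ge-\langle P\Delta_\Gamma w,\Delta_\Gamma w\rangle$ and $12j^436^{-|j|}\le\frac13$. They yield $\langle Aw,\mathcal Lw\rangle\ge\frac13\sum_j|j|^3\|w_j\|_0^2$. A tangential null vector is therefore constant, hence zero, and Theorem 2.1 applies.

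### 3.2. Riblets of varying height

Let $d=3$, and suppose that $\Gamma$ has a flat patch near which $\Omega=\{x_3<0\}$. Let $D$ be an open disc whose closure lies in the patch. We choose:

- a smooth family $a_t$, with $t$ in a compact interval, of smooth functions supported in a compact part of the patch and positive on $\overline D$;
- a function $\theta\in C^\infty(\Gamma)$ that vanishes on $\overline D$ and is positive elsewhere;
- an integer $J\ge1$.

For all but countably many directions $\zeta$, the set $\{n\parallel\zeta\}$ has area zero. For such $\zeta$, we have $e^{ik\zeta\cdot x}\rightharpoonup0$ in $L^2(\Gamma)$ as $k\to\infty$. Choose a basis $\xi_1,\xi_2,\xi_3$, with $|\xi_i|\le1$, such that this holds for all $\xi_i$, all $\xi_i\pm\xi_l$ with $i\ne l$, and all $\xi_i\pm2^je_1$. Set
$$
h_{k,t}=\frac{a_t}{\sqrt J}\sum_m m^{-3/2}\cos(mx_1)+k^{-3/2}\theta\sum_{i=1}^3\cos(k\xi_i\cdot x). \tag{3.2}
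$$
Here and below, $m$ runs over $2k,4k,\dots,2^Jk$. The first term consists of riblets in the direction $e_2$. The second suppresses tangential motion outside $D$.

Since $\sum_mm^{-1/2}\min(1,mr)\le Cr^{1/2}$ for $r>0$, uniformly in $J$ and $k$,
$$
\limsup_{k\to\infty}\ \sup_t\|h_{k,t}\|_{C^{1,1/2}}\le C\big(J^{-1/2}\sup_t\|a_t\|_\infty+\|\theta\|_\infty\big). \tag{3.3}
$$

Let $t_k\to t$ and $h_k=h_{k,t_k}$. Write $B_k$, $\hat A_k$ and $\mathcal V_k$ for the objects pulled back from $\Gamma_{h_k}$. We use $V_k(x-zn)=\chi(kz)h_k(x)n(x)$, where $\chi$ is a fixed cutoff with $\chi(0)=1$.

Lemma 2.3 applies with $\varepsilon=O(k^{-1/2})$ and $\Lambda=O(1)$. The change of metric is $O(k^{-1})$ with bounded gradient, so (2.4) holds as well. Together with (2.2), interpolation and Young's inequality, this gives for large $k$
$$
B_k(w,w)\ge C^{-1}\|w\|_{3/2}^2-C\|w\|_0^2, \tag{3.4}
$$
with $C$ independent of $k$.

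Let $\mathcal H(D)$ be the functions in $H^{3/2}(\mathbb R^2)$ supported in $\overline D$. The space $C_c^\infty(D)$ is dense in it. Define
$$
B^a(W,\phi)=B(We_2,\phi e_2)+\frac12\int_D\phi\,\partial_2a\,\Big(W\partial_2a-\frac a2\big(A(We_2)\big)_3\Big)dx. \tag{3.5}
$$

**Lemma 3.3.** *Let $w_k\in\mathcal V_k$ converge weakly in $H^{3/2}$ to $w$. Then $w=We_2$ with $W\in\mathcal H(D)$. For each $\phi\in C_c^\infty(D)$ there are $v_k\in\mathcal V_k$ such that $v_k\rightharpoonup\phi e_2$ in $H^{3/2}$ and*
$$B_k(w_k,v_k)\to B^{a_t}(W,\phi).$$

*Proof.* We write $a$ for $a_{t_k}$ and for its $C^\infty$ limit $a_t$.

*Step 1: the constraint.* Tangency to $\Gamma_{h_k}$ means
$$
w_k\cdot n=w_k\cdot(I+h_kD_\Gamma n)^{-1}\nabla_\Gamma h_k. \tag{3.6}
$$
Thus $w\cdot n=0$. Differentiating (3.6) shows that $(\nabla_\Gamma^2h_k)w_k$ is bounded in $L^2$. Since $k^{-1/2}\nabla_\Gamma^2h_k$ is uniformly bounded and $w_k\to w$ in $L^2$, we obtain
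$$k^{-1/2}(\nabla_\Gamma^2h_k)w\to0\quad\text{in }L^2 .$$
Multiplying by $\cos(k\xi_i\cdot x)$ and taking weak limits gives $\theta\,\xi_i\cdot w=0$ for each $i$. So $w=0$ outside $\overline D$. On $D$, multiplying by $\cos(2kx_1)$ gives $aw_1=0$.

*Step 2: the test fields.* The field
$$Z(y)=e^{y_3}\big(\tfrac12(1+y_3)\sin y_1,\ 0,\ (1-\tfrac12y_3)\cos y_1\big)$$
solves $\operatorname{div}\sigma(Z)=0$. On $y_3=0$ it satisfies
$$
\sigma(Z)=\cos y_1\operatorname{diag}(1,0,1),\qquad \partial_3Z=(\sin y_1,\ 0,\ \tfrac12\cos y_1). \tag{3.7}
$$
Put $\gamma=\phi\,\partial_2a$ and define on $\Gamma$
$$\omega_k=\frac\gamma{\sqrt J}\sum_mm^{-3/2}Z(mx),\qquad z_k=\frac\gamma{\sqrt J}\sum_mm^{1/2}Z(mx),$$
$$v_k=\phi e_2+\omega_k+(\omega_k)_1\,\partial_1h_k\,e_3 .$$
Since $(\omega_k)_3=\phi\,\partial_2h_k$, the field $v_k$ satisfies (3.6). Its last term is $O(k^{-1/2})$ in $H^{3/2}$, and $\omega_k\rightharpoonup0$ there. Moreover, $L\omega_k-z_k\to0$ in $L^2$, and $z_k$ is bounded in $H^{-1/2}$. Lemma 2.3 therefore yields
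$$
B_k(w_k,v_k)=B(w,\phi e_2)+\langle w_k,Az_k\rangle+\langle(\hat A_k-A)w_k,z_k\rangle+o(1). \tag{3.8}
$$

*Step 3: the second term of (3.8).* The symbol expansion of $A$ and (3.7) give
$$
Az_k=\frac\gamma{\sqrt J}\sum_mm^{3/2}\cos(mx_1)\,e_3+R_k, \tag{3.9}
$$
where $\|R_k\|_\infty=O(k^{1/2})$ and $\|R_k\|_{-3/2}=O(k^{-1})$. On $D$, equation (3.6) reads
$$(w_k)_3=\frac1{\sqrt J}\sum_{m'}\Big[m'^{-3/2}(w_k\cdot\nabla a)\cos(m'x_1)-m'^{-1/2}a\,(w_k)_1\sin(m'x_1)\Big].$$

Insert this into the pairing with (3.9). Each product $\cos(mx_1)\sin(m'x_1)$ contains only frequencies of size at least $k$. It is integrated against $\gamma a(w_k)_1$, which has fixed compact support and is bounded in $H^{3/2}$. These terms therefore contribute $O(k\cdot k^{-3/2})$. Among the products of two cosines, only those with $m=m'$ survive. Hence
$$
\langle w_k,Az_k\rangle\to\frac12\int_D\gamma\,W\partial_2a\,dx. \tag{3.10}
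$$

*Step 4: the third term of (3.8).* By (2.3) and compact embedding, $(\hat A_k-A)(w_k-w)\to0$ in $H^{1/2}$. We claim that for every fixed $w\in H^{3/2}(\Gamma)^3$,
$$
\langle(\hat A_k-A)w,z_k\rangle\to\frac12\int_D\gamma a\Big(\partial_1w_1-\frac12(Aw)_3\Big)dx. \tag{3.11}
$$
Both sides are uniformly bounded functionals of $w$, so we may take $w$ smooth.

Put $u=Ew$ and $y_k=Ez_k$, and let $r$ be as in (2.5). Since $\int_\Omega\sigma(r):Dy_k=0$, the left side of (3.11) equals
$$\int_\Omega M[Du+Dr]:Dy_k\,dx .$$
The tensor $M$ is $O(k^{-1/2})$ and is supported in a layer of thickness $O(k^{-1})$. Thus $\|Dr\|_{L^2}=O(k^{-1})$, while $\|Dy_k\|_{L^2}=O(k)$. Up to an error $O(k^{-1/2})$, we may drop $Dr$ and linearize $M$ in $DV_k$. What remains is $\int_\Omega\Theta_k:DV_k$, where
$$\Theta_k=(\sigma(u):Dy_k)I-Du^\top\sigma(y_k)-Dy_k^\top\sigma(u).$$
Both $u$ and $y_k$ solve the elasticity system, so $\operatorname{div}\Theta_k=0$. The integral therefore equals $\int_\Gamma h_k\,n\cdot\Theta_kn\,ds$.

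On $\Gamma$, the gradient $Dy_k$ is determined algebraically by $D_\Gamma z_k$ and $Az_k$. By (3.9),
$$Dy_k=\frac\gamma{\sqrt J}\sum_mm^{3/2}(DZ)(mx)+O(k^{1/2}).$$
Using (3.7), we find
$$n\cdot\Theta_kn=\frac\gamma{\sqrt J}\sum_mm^{3/2}\big[(\partial_1u_1-\partial_3u_3)\cos(mx_1)-\sigma_{13}(u)\sin(mx_1)\big]+O(k^{1/2}).$$
Multiply by $h_k$, pass to the limit, and use $2\partial_3u_3=(Aw)_3$. This proves (3.11).

For the limit field $w=We_2$ we have $w_1=0$. Equations (3.8), (3.10) and (3.11) now give (3.5). ∎

### 3.3. On the kernel of the limit problem

By (2.1), $(A(We_2))_3=-\frac23\partial_2W$ up to a smoothing operator. So (3.5) contains the potential $\frac12(\partial_2a)^2$ and the drift $\frac1{12}\partial_2(a^2)\,\partial_2$. Adding a large constant to $a^2$ makes the potential small and leaves the drift unchanged.

This leads to a model problem on the unit disc $D_1$. Let $p(\xi)=|\xi|^3+\frac13|\xi|\xi_2^2$. Equip $\mathcal H=\mathcal H(D_1)$ with the equivalent inner product $[W,\phi]=\langle p(-i\nabla)W,\phi\rangle$.

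**Lemma 3.4.** *There are $q\in C_c^\infty(D_1)$ and a compact interval of parameters $t$ on which the forms*
$$b_t(W,\phi)=[W,\phi]+t\int q\,\phi\,\partial_2W\,dx$$
*are a crossing, with $f,g\in C_c^\infty(D_1)$.*

*Proof.* Since $\mathcal H$ embeds in a Hölder space, it has a continuous symmetric reproducing kernel $G$.

Let $\mathcal K$ be the inverse Fourier transform of $(1-\chi)/p$, where $\chi$ is a radial cutoff equal to one near zero. It is a parametrix for $p(-i\nabla)$, is even in each variable, and is smooth and rapidly decreasing away from zero. The usual kernel estimate gives $|D^2\mathcal K(x)|\le C/|x|$. Since $\partial_2\mathcal K$ vanishes on the $x_1$-axis, integration along circles yields
$$
|\partial_2\mathcal K(x)|\le C|x_2|/|x|. \tag{3.12}
$$

The remainder $R(x,y)=G(x,y)-\mathcal K(x-y)$ is symmetric and smooth on $D_1\times D_1$. Indeed, take $\chi_1\in C_c^\infty(D_1)$ equal to one near $y$. Then $G(\cdot,y)-\chi_1\mathcal K(\cdot-y)$ lies in $\mathcal H$, and its image under $p(-i\nabla)$ is smooth in $(x,y)$ for $x\in D_1$. Interior elliptic regularity applies.

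The function $G(x,x)$ is positive in $D_1$ and zero on its boundary. So there is a point $x^0\in D_1$ with
$$\kappa:=\partial_{x_2}R(x,y)\big|_{x=y=x^0}=\tfrac12\partial_2\big[G(x,x)\big]\big|_{x=x^0}\ne0 .$$
Take a smooth, compactly supported probability density $q_*$. For small $\rho$, set
$$q(x)=\rho^{-3}q_*\Big(\frac{x_1-x_1^0}\rho,\frac{x_2-x^0_2}{\rho^2}\Big).$$

Define $\iota:L^2(q\,dx)\to\mathcal H$ by $\iota v=\int G(\cdot,y)v(y)q(y)\,dy$. Then $b_t(W,\phi)=[(I+t\,\iota\partial_2)W,\phi]$. The compact operators $\iota\partial_2$ and $\partial_2\iota$ have the same nonzero eigenvalues, with the same algebraic multiplicities.

On $L^2(q\,dx)$, the operator $\partial_2\iota$ has kernel $\partial_2\mathcal K(x-y)+\partial_{x_2}R(x,y)$. Rescale to $L^2(q_*dx)$. By (3.12) and dominated convergence, this kernel tends to the constant $\kappa$ in Hilbert–Schmidt norm as $\rho\to0$. For small $\rho$ there is therefore a real, algebraically simple eigenvalue $\kappa'\ne0$.

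Put $t_0=-1/\kappa'$. The two null spaces of $b_{t_0}$ are spanned by functions $W_0$ and $\Psi_0$. Algebraic simplicity gives
$$0\ne[W_0,\Psi_0]=-t_0\int q\,\Psi_0\,\partial_2W_0\,dx .$$
In particular, $W_0\Psi_0\not\equiv0$.

Choose $f,g\in C_c^\infty(D_1)$ with $\langle f,\Psi_0\rangle=\langle g,W_0\rangle=1$. Testing with $\Psi_0$ shows that $b_{t_0}^\sharp$ is nondegenerate. Then (2.6) gives $W=W_0$, $\Psi=\Psi_0$ and $\mu(t_0)=0$. Differentiating (2.6) yields
$$\mu'(t_0)=\int q\,\Psi_0\,\partial_2W_0\,dx\ne0 .$$
A small interval around $t_0$ has the required properties. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $d=3$. For every configuration $(U,\Gamma)$ and every $\varepsilon>0$, there is a smooth $h$ with $\|h\|_{C^{1,1/2}}<\varepsilon$ such that $(U,\Gamma_h)$ has property (N). In particular, S3 violates A2 in $(U,\Gamma_h)$.*

*Proof.* Write $\Gamma$ locally as a graph over a tangent plane and cut off the graph function in a disc of radius $r$. This creates a flat patch and changes the surface by $O(r^{1/2})$ in $C^{1,1/2}$. We may therefore assume that $\Gamma$ has a flat patch around the origin.

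*Choice of the amplitudes.* Take $q$ and the interval from Lemma 3.4. Let $D=\delta D_1$ and $q_\delta=\delta^{-2}q(\cdot/\delta)$. For large $N$, choose $a_t$ so that near $\overline D$
$$a_t(x)^2=N+12t\int_{-\infty}^{x_2}q_\delta(x_1,s)\,ds .$$
Then $\frac1{12}\partial_2(a_t^2)=tq_\delta$ and $(\partial_2a_t)^2=O_\delta(N^{-1})$ on $D$. By (2.1) and (3.5),
$$\big|\delta B^{a_t}\big(W(\cdot/\delta),\phi(\cdot/\delta)\big)-b_t(W,\phi)\big|\le\big(C\delta^2+C_\delta N^{-1}\big)\|W\|_{\mathcal H}\|\phi\|_{\mathcal H}.$$
The term $C\delta^2$ accounts for the identity in $L$ and for the smoothing part of $A$.

Crossings persist under uniformly small perturbations of the forms. Fix $\delta$ small and then $N$ large. The forms $B^{a_t}$ are then a crossing, with rescaled $f$ and $g$. We regard these as vector fields in the direction $e_2$ and extend them smoothly. Finally, fix $J$ large and $\theta$ small, so that the right side of (3.3) is as small as required.

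*Passage to finite $k$.* We claim that $B_k^\sharp$ is invertible on $\mathcal V_k$, uniformly in $t$ and in large $k$. Otherwise, by the Fredholm alternative, there is a subsequence with $t_k\to t$ and unit vectors $w_k\in\mathcal V_k$ such that $B_k^\sharp(w_k,\cdot)\to0$ in dual norm. By Lemma 3.3, every weak limit is a null vector of $(B^{a_t})^\sharp$, and hence zero. Then $w_k\to0$ in $L^2$, which contradicts (3.4).

Now let $t_k\to t$ and fix a smooth field $\ell$. By Lemma 3.3, the solutions of $B_k^\sharp(w_k,\cdot)=\langle\ell,\cdot\rangle_{\Gamma_{h_k}}$ converge weakly to the solution of the limit problem. Taking $\ell=f$ gives the convergence of $W_k$ and $\mu_k$. The bounded sequence $\Psi_k$ also converges weakly to its limit counterpart, because
$$\langle\ell,\Psi_k\rangle_{\Gamma_{h_k}}=B_k^\sharp(w_k,\Psi_k)=\langle g,w_k\rangle_{\Gamma_{h_k}} .$$

The embedding $H^{3/2}(\Gamma)\subset C(\Gamma)$ is compact, so $W_k$ and $\Psi_k$ converge uniformly. Since the sequence $t_k$ was arbitrary, the path $t\mapsto\Gamma_{h_{k,t}}$ is a crossing for large $k$. Lemma 2.5 and (3.3) complete the proof. ∎

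### 3.4. A convex obstacle in the plane

A curve has no direction along the riblets, so in two dimensions we use the outer wall instead.

**Theorem 3.6.** *Let $\Gamma\subset\mathbb R^2$ be a circle and let $\varepsilon>0$. There are a smooth domain $U$ and a smooth $h$ with $\|h\|_{C^2}<\varepsilon$ such that $(U,\Gamma_h)$ has property (N). In particular, S3 can violate A2 for a strictly convex obstacle.*

*Proof.* Let $R$ be the radius, let $k\ge2$ be an integer, and put $\nu=1/k$. Use the conformal coordinates $(x_1,x_2)\mapsto Re^{\nu(-x_2+ix_1)}$ and take
$$\Omega=\{-1+b\cos x_1<x_2<t\cos x_1\}.$$
The upper boundary is the design boundary, and the lower one is $\partial U$.

We restrict all surfaces, controls and vector fields to those that respect rotation by $2\pi/k$. The proof of Lemma 2.5 applies in this class. All operators commute with the rotation, and the noncompactness statements can be tested with invariant oscillating $h$. The space $\mathcal P$ reduces to the constants, and symmetry fixes the barycenter.

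In the orthonormal coordinate frame, these fields are $2\pi$-periodic in $x_1$. Measure lengths in units of $R\nu$ and multiply $L$ by $(R\nu)^2$. The operators on one period then depend smoothly on $(\nu,t,b)$ near zero. At $\nu=0$ they are those of a periodic strip, with $L=-\partial_s^2$ in arclength.

At $(\nu,t,b)=0$, the form $B$ on tangential fields is a Fourier multiplier $j^2\alpha_j$ with $\alpha_j>0$. Take $f=g=e_1/(2\pi)$. Then $B^\sharp$ is nondegenerate and $W=\Psi=e_1$. It remains to find a sign change of $\mu(\nu,t,b)$ in $t$ near this point.

Testing (2.7) with the unit tangent $\tau$ gives
$$\mu\langle f,\tau\rangle=\langle AW,L\tau\rangle .$$
At $t=0$ we have $L\tau=\nu^2(R^2+1)\tau$. At $\nu=0$ we have $L\tau=-t\sin x_1\,e_2+O(t^2)$. Therefore
$$
\mu(\nu,0,b)=O(\nu^2),\qquad \partial_t\mu(0,0,b)=-\int_0^{2\pi}(AW)_2\sin x_1\,dx_1. \tag{3.13}
$$

At $\nu=t=0$, we have $W_2=0$, and $(AW)_1$ is constant by (2.7). For $b=0$, the extension is $EW=(1+x_2)e_1$. Let $u$ be the frequency-one part of its derivative in $b$. It solves the elasticity system in $-1<x_2<0$, with
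$$u=-\cos x_1\,e_1\ \text{ at }x_2=-1,\qquad u_2=\sigma_{12}(u)=0\ \text{ at }x_2=0 .$$
By direct substitution and uniqueness, $u$ is a nonzero multiple of
$$\Big(\big[(3-\coth1)\cosh x_2+x_2\sinh x_2\big]\cos x_1,\ \ \big[x_2\cosh x_2-\coth1\,\sinh x_2\big]\sin x_1\Big).$$
The normal traction of this field at $x_2=0$ is $2(1-\coth1)\sin x_1$. By (3.13), $\kappa:=\partial_t\mu(0,0,b)\ne0$ for small $b\ne0$.

Fix such a $b$. Then
$$\mu(\nu,t,b)=t\big(\kappa+O(\nu+|t|)\big)+O(\nu^2).$$
For large $k$, the path $|t|\le\nu^{3/2}$ is thus a crossing. Its curves $r=R\exp(-\nu t\cos k\vartheta)$ are within $O(\nu^{1/2})$ of the circle in $C^2$. Lemma 2.5 completes the proof. ∎

## 4. Conclusion and Outlook

The local one-to-one correspondence proved in [6] for normal displacements extends to scalar smoothing with an elastic extension. It does not extend to vector smoothing on general smooth domains. In three dimensions, no condition on the obstacle that is nonempty and open in $C^{1,1/2}$ can guarantee it for S3. For every $\beta>1/2$, a neighborhood of the benchmark ball provides such a condition in $C^{1,\beta}$. Smaller norm bounds, smoother Sobolev control spaces, and the volume and barycenter constraints do not remove the counterexamples.

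Two questions remain open. We do not know whether S3 can violate A2 for a convex obstacle far from the outer wall. Also, the objective in Remark 2.6 is tailored to the surface, and we do not know whether spurious stationary points occur for the Stokes drag.
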